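\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\numberwithin{assumption}{section}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}

\newcommand{\Pp}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\large \textbf{Impossibility of Exact Reserve Forecasts in the Log-Normal Chain-Ladder, and the Best Rate of Calibration}}

\bigskip
{Claude. Autonomous unpublished manuscript}
\end{center}

\noindent \textsc{Summary}
The known distribution forecasts for the reserve in the log-normal chain-ladder model are approximate. We show that this is unavoidable. For a triangle of fixed dimension $k\ge 3$, with unknown mean parameters and unknown standard deviation $\omega$, no quantile forecast of the total reserve has the same coverage probability at all parameter values. The forecast may use the whole triangle and may be randomized. We only require it to be positive and finite with positive probability. We then find how close one can come. For each such forecast, the largest coverage error over all means and all $\omega\le\bar\omega\le 1$ is at least $\exp(-K/\bar\omega^2)$ for some constant $K$. At any given level this rate is attained, apart from the constant, by a randomized forecast that equals the $\mathsf{t}$ forecast of Kuang and Nielsen (2018) with probability $1-\mathrm{O}(\omega)$. The constants depend on $k$. The same results hold for next year's cash flow.

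\section{Introduction}

A general insurer needs an upper quantile of its outstanding liabilities as well as a point forecast. The quantile has to be computed from a reserving triangle, so it is itself random. A natural requirement is that the liabilities should stay below the reported 99.5\% quantile with probability 99.5\%, whatever the unknown parameters may be. We call such a forecast exact. This paper asks whether exact forecasts exist in the log-normal chain-ladder model.

That model, studied by Kremer (1982), Renshaw (1989) and Verrall (1991), is a two-way analysis of variance for the log payments. It has exact $\mathsf{t}$ and $\mathsf{F}$ inference and an exact $\mathsf{t}$ forecast for each single future payment. The reserve, however, is a sum of payments on the original scale. Kuang and Nielsen (2018) point out that it is unclear how to convolute the payments while allowing for estimation error. Building on Harnau and Nielsen (2018), they keep the triangle fixed and let the standard deviation $\omega$ of the log payments shrink. This gives a $\mathsf{t}$ forecast that is correct in the limit. It leaves open whether an approximation is needed at all and, if so, how good an approximation can be.

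Exact forecasts are known to exist when the problem has enough invariance, see Severini, Mukerjee and Ghosh (2002). Gerrard and Tsanakas (2011) and Fr\"ohlich and Weng (2015) obtain exact capital requirements for transformed location-scale families, including a single log-normal loss. Fr\"ohlich and Weng (2018) raise the question of exactness for reserve risk, and give an approximate solution for the one-year risk in a normal version of Mack's model. Martin and Lingham (2016) forecast an average of identically distributed log-normal variables and find nominal coverage up to simulation error. In general, bootstrap calibration and asymptotic corrections reduce coverage errors by powers of the sample size, see Beran (1990) and Barndorff-Nielsen and Cox (1996). These results do not decide whether the error can be removed.

We show that it cannot. Consider the log-normal chain-ladder for a triangle of any fixed dimension $k\ge3$. Then no quantile forecast of the total reserve is exact, at any level, unless it takes only the useless values zero and infinity. No smoothness, monotonicity or invariance is assumed, and randomization is allowed. The result therefore covers analytic, bootstrap, Bayesian and fiducial methods alike.

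The closest negative results concern other problems. Linnik (1968) showed that the Behrens--Fisher problem has no exact test among suitably regular functions of the sufficient statistics. There the restriction matters, since Scheff\'e (1943) gave an exact test outside that class. Hirano and Porter (2012) rule out quantile unbiased estimation of a non-differentiable function of a normal mean. The reserve is smooth, so their argument does not apply. We share with these authors the use of analyticity in the parameters, but the obstacle here is the shape of the triangle. The latest accident year has one observed cell and $k-1$ future cells. As its level decreases, it drops out of the reserve faster than the data can register. This conflicts with a form of the uncertainty principle of Hardy (1933).

We then measure the unavoidable error under small variance asymptotics. For every forecast as above, the largest error over $\omega\le\bar\omega\le1$ is at least $\exp(-K/\bar\omega^2)$. This rate is sharp. For a given level we construct a randomized forecast that agrees with the $\mathsf{t}$ forecast with probability $1-\mathrm{O}(\omega)$ and has error at most $\exp(-c/\omega^2)$ for small $\omega$, uniformly in the mean parameters. In fact, it has exactly the nominal conditional coverage whenever the residual sum of squares of the completed table is below a fixed threshold. We do not determine the best constant in the exponent.

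In \S\ref{s:review} we recall the model and the $\mathsf{t}$ forecast. The results are presented in \S\ref{s:main} and related to a casualty triangle in \S\ref{s:emp}. Remaining questions are listed in \S\ref{s:conclusion}. The theorems are proved in the Appendix.

\section{Review of the log-normal chain-ladder model}
\label{s:review}

We describe the data, the model, least squares estimation and the $\mathsf{t}$ forecast.

\subsection{Data}

Let $Y_{ij}$ be the incremental payment for accident year $i$ and development year $j$, where $1\le i,j\le k$ and $k\ge3$. We observe the upper triangle $\mathcal{I}$, where $i+j\le k+1$. It has $n=k(k+1)/2$ cells. The other cells form the lower triangle $\mathcal{J}$. The aim is to forecast
$$
Y_\A=\sum_{(i,j)\in\A}Y_{ij}
$$
for a non-empty set $\A\subset\mathcal{J}$ of $d$ cells. The total reserve has $\A=\mathcal{J}$. Next year's cash flow has $\A=\{(i,j)\in\mathcal{J}:i+j=k+2\}$.

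\subsection{Model}

We use the parametrisation of Kuang, Nielsen and Nielsen (2015), with design vectors
$$
X_{ij}=\{1,1_{(2\le i)},\dots,1_{(k\le i)},1_{(2\le j)},\dots,1_{(k\le j)}\}'
$$
of length $p=2k-1$. As $\xi$ varies in $\mathbb{R}^p$, the array $X_{ij}'\xi$ runs through all sums of a row effect and a column effect.

\begin{assumption}
\label{as:LN}
\textbf{Log-normal model}.
The variables $\log Y_{ij}$, for $(i,j)\in\mathcal{I}\cup\mathcal{J}$, are independent $\mathsf{N}(X_{ij}'\xi,\omega^2)$, where $\xi\in\mathbb{R}^p$ and $\omega>0$ are unknown.
\end{assumption}

Collect the log payments in $\mathcal{I}$ in a vector $y$ and those in $\A$ in a vector $z$. Their design matrices are denoted $X$ and $W$. The matrix $X$ has full column rank. We have $\log Y_\A=g(z)$, where $g(z)=\log\sum_{\ell=1}^d\exp(z_\ell)$. The gradient $\dot g$ is a vector of positive weights summing to one. Throughout, $|\cdot|$ is the Euclidean norm.

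\subsection{Statistical analysis}

The least squares estimator, the root of the residual sum of squares and the variance estimator are
$$
\hat\xi=(X'X)^{-1}X'y,\qquad S=|y-X\hat\xi|,\qquad s^2=S^2/\nu,
$$
where $\nu=n-p=(k-1)(k-2)/2$. The log forecast errors $z-W\hat\xi$ are $\mathsf{N}(0,\omega^2V)$ and independent of $S$, where $V=I_d+W(X'X)^{-1}W'$.

\subsection{Distribution forecasting}

Let $\tau^2(\xi)=\dot g(W\xi)'V\dot g(W\xi)$. This adds the process variance and the estimation variance on a relative scale. For real $q$ define
\begin{equation}
\label{Uq}
U_q=\exp\{g(W\hat\xi)\}\,\{\exp(s^2/2)+qS\tau(\hat\xi)\}.
\end{equation}
Let $q_\alpha$ be the $\alpha$ quantile of $\mathsf{t}_\nu/\sqrt\nu$. Then $U_{q_\alpha}$ is the $\alpha$ quantile of the $\mathsf{t}$ forecast of Kuang and Nielsen (2018). They show that $\Pp(Y_\A\le U_{q_\alpha})\to\alpha$ as $\omega\to0$. Their result holds in a generalized log-normal class of infinitely divisible distributions, which contains the log-normal model.

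\section{Calibration of distribution forecasts}
\label{s:main}

We first define the forecasts under consideration and a condition on the set $\A$. We then show that exactness is impossible, bound the error from below and attain the bound.

\subsection{Assumptions and first properties}

A \emph{quantile forecast} is any measurable function $U=U(y,\eta)$ with values in $[-\infty,\infty]$. Here $\eta$ is a uniform variable, independent of all payments, which allows for randomization and simulation. The coverage of $U$, and its largest error at a level $\alpha\in(0,1)$, are
$$
C_U(\xi,\omega)=\Pp_{\xi,\omega}(Y_\A\le U),\qquad
\mathcal{E}_U(\bar\omega)=\sup_{\xi\in\mathbb{R}^p}\ \sup_{0<\omega\le\bar\omega}|C_U(\xi,\omega)-\alpha|.
$$
The probability refers to the upper and the lower triangle jointly.

One can achieve $C_U\equiv\alpha$ by reporting infinity with probability $\alpha$ and zero otherwise. We exclude this and nothing more. Call $U$ \emph{non-trivial} if $\Pp(0<U<\infty)>0$. This property does not depend on the parameters, as the distributions of $y$ have the same null sets. To state uniform bounds, let $\mathcal{U}_m$, for $m\ge1$, be the class of forecasts with
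$$
\Pp_{0,1}(e^{-m}\le U\le e^m)\ge1/m .
$$
Every non-trivial forecast belongs to $\mathcal{U}_m$ for all large $m$.

Some condition on $\A$ is needed for a negative result. If $\A$ is a single cell, then $\exp(W\hat\xi+q_\alpha S\sqrt V)$ is exact. Also, the reserve for one accident year $i$ has the exact median forecast
$$
U=\frac{Y_{i1}}{Y_{11}}\sum_{j>k+1-i}Y_{1j},
$$
because $\sum_{j>k+1-i}Y_{ij}/Y_{i1}$ and $\sum_{j>k+1-i}Y_{1j}/Y_{11}$ are independent with the same continuous distribution. Thus, the convolution of log-normal variables is not in itself the obstacle. The following condition identifies one.

\begin{assumption}
\label{as:corner}
\textbf{Weakly observed cells}.
The set $\A$ is the disjoint union of non-empty sets $\A_0$ and $\A_1$. There are a vector $v\in\mathbb{R}^p$, a number $\gamma>0$ and weights $w_{ij}\ge0$ on $\A_0$, summing to one, such that the array $x_{ij}=X_{ij}'v$ satisfies

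\noindent
$(i)$ $x_{i'j'}\le\sum_{(i,j)\in\A_0}w_{ij}x_{ij}-\gamma$ for all $(i',j')\in\A_1$;

\noindent
$(ii)$ $\gamma^2/(1+|w|^2)>\sum_{(i,j)\in\mathcal{I}\cup\A_0}x_{ij}^2$.
\end{assumption}

When $\xi$ moves in the direction $v$, the cells in $\A_1$ become small relative to those in $\A_0$. The left hand side of $(ii)$ measures the speed at which this happens, relative to the process error. The right hand side is the Fisher information about the movement, for $\omega=1$, in the upper triangle and $\A_0$ together. The assumption involves only the design, and it holds for the two sums of most interest.

\begin{theorem}
\label{t:corner}
For every $k\ge3$, Assumption \ref{as:corner} is satisfied by the total reserve and by next year's cash flow.
\end{theorem}

\subsection{Exact forecasting}

Our first main result is that exact forecasts do not exist.

\begin{theorem}
\label{t:impossible}
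Suppose Assumptions \ref{as:LN}, \ref{as:corner} are satisfied. Let $U$ be a non-trivial quantile forecast and let $\alpha\in(0,1)$. Then the set of $(\xi,\omega)$ for which $C_U(\xi,\omega)=\alpha$ has Lebesgue measure zero. In particular, the coverage is not constant on any non-empty open set of parameters.
\end{theorem}

If a distribution forecast $\hat F$ is concentrated on $(0,\infty)$, then each of its quantiles is non-trivial. Hence $\hat F(Y_\A)$ cannot be uniformly distributed for all parameters, and a forecast interval with positive, finite end points cannot have an exact probability in either tail. It does not help to know that $\omega$ is small or that $\xi$ is close to a given value. Nor can a forecast be exact throughout a larger model that contains the log-normal model.

The proof compares $Y_\A$ with $Y_{\A_0}$ along the line $\xi=\omega\delta v$. If $U$ is exact for $Y_\A$, then its coverage error for $Y_{\A_0}$ equals $\Pp(Y_{\A_0}\le U<Y_\A)$. For large $\omega$ this probability has a normal tail over a long range of $\delta$. By Assumption \ref{as:corner}$(ii)$, the tail is thinner than is natural for an expectation based on $\mathcal{I}\cup\A_0$. This forces the probability to be exponentially small in $\omega$ already at $\delta=1$. But for a non-trivial forecast it is at least of order $\omega^{-n}$.

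\subsection{A lower bound for the coverage error}

The contradiction just described arises at a large $\omega$. Since the coverage is analytic, the error found there leaves a trace at small $\omega$.

\begin{theorem}
\label{t:lower}
Suppose Assumptions \ref{as:LN}, \ref{as:corner} are satisfied and let $\alpha\in(0,1)$.

\noindent
$(a)$ For each $m\ge1$ there is a constant $K$, depending only on $k,\A,m$, such that
$$
\mathcal{E}_U(\bar\omega)\ge\exp(-K/\bar\omega^2)\qquad\text{for all }U\in\mathcal{U}_m\text{ and }0<\bar\omega\le1 .
$$

\noindent
$(b)$ Let $U$ be non-trivial. For Lebesgue almost every $\xi$ there is a constant $K$, which may also depend on $U,\alpha,\xi$, such that
$$
\sup_{0<\omega\le\bar\omega}|C_U(\xi,\omega)-\alpha|\ge\exp(-K/\bar\omega^2)\qquad\text{for all }0<\bar\omega\le1 .
$$
\end{theorem}

Part $(a)$ applies even if the forecast is tuned to $\bar\omega$ within $\mathcal{U}_m$. Part $(b)$ shows that the bound is not caused by exceptional mean parameters.

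\subsection{Attaining the bound}

An exponentially small error is of no interest on its own. It can be had by tossing a biased coin between a forecast that is far too high and one that is far too low. The question is whether it can be achieved while staying close to the $\mathsf{t}$ forecast.

Fix $\alpha$ and let $Q=|q_\alpha|+1$. We mix three quantiles of the form (\ref{Uq}). Given constants $\beta,\rho_0>0$ and a function $a$, define, for $S\le\rho_0$,
\begin{equation}
\label{Ustar}
U^*=
\begin{cases}
U_{q_\alpha}&\text{with probability }1-\beta S,\\
U_{Q}&\text{with probability }a(\hat\xi,S),\\
U_{-Q}&\text{with probability }\beta S-a(\hat\xi,S).
\end{cases}
\end{equation}
For $S>\rho_0$ let $U^*=U_{q_\alpha}$.

To choose $a$ we condition on the sufficient statistics of the past and future observations together, an idea used for prediction by Faulkenberry (1973). Let $\tilde\xi$ and $\rho^2$ be the least squares estimator and the residual sum of squares based on $\mathcal{I}\cup\A$. They enter the analysis, but the forecast does not use them. Since $S\le\rho$, the requirement of conditional coverage $\alpha$ is an integral equation of Volterra type for $a$. We show that it has a solution given by a convergent power series in $S$. Assumption \ref{as:corner} is not needed for this.

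\begin{theorem}
\label{t:upper}
Suppose Assumption \ref{as:LN} is satisfied and let $\alpha\in(0,1)$. There are constants $\beta,\rho_0>0$ and a real analytic function $a$, all depending only on $k,\A,\alpha$, such that $0\le a(\xi,S)\le\beta S\le1$ on $\mathbb{R}^p\times[0,\rho_0]$ and
$$
\Pp(Y_\A\le U^*\mid\tilde\xi,\rho)=\alpha\qquad\text{whenever }\rho\le\rho_0 .
$$
Consequently, for all $\xi$ and $\omega$,
$$
|C_{U^*}(\xi,\omega)-\alpha|\le\Pp(\chi^2_{\nu+d}>\rho_0^2/\omega^2),
\qquad
\Pp(U^*\ne U_{q_\alpha})\le\beta\sqrt\nu\,\omega .
$$
\end{theorem}

For $k\ge4$ no external randomization is required. The direction of the residual vector $y-X\hat\xi$ is then continuously distributed, free of parameters and independent of $(\hat\xi,S,z)$, so it can take the place of $\eta$.

Combining the two bounds gives the best possible rate.

\begin{theorem}
\label{t:rate}
Suppose Assumption \ref{as:LN} is satisfied and let $\alpha\in(0,1)$. Let $Y_\A$ be the total reserve, next year's cash flow or any other sum satisfying Assumption \ref{as:corner}. For each sufficiently large $m$ there are constants $0<c<K$ such that, for all sufficiently small $\bar\omega$,
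$$
\exp(-K/\bar\omega^2)\le\inf_{U\in\mathcal{U}_m}\mathcal{E}_U(\bar\omega)\le\mathcal{E}_{U^*}(\bar\omega)\le\exp(-c/\bar\omega^2).
$$
\end{theorem}

\section{Empirical illustration}
\label{s:emp}

Kuang and Nielsen (2018) analyse a US casualty triangle with $k=20$, $\nu=171$ and $S^2=28.956$. The following calculations use only these published figures.

The reserve for the second accident year is a single cell, so the $\mathsf{t}$ forecast can be compared with an exact one. Here $V=2+2/19$ and $s\sqrt V=0.597$. The 99.5\% quantile from (\ref{Uq}) is $2.43$ times the point forecast, as they report. The exact 99.5\% quantile is $4.35$ times the point forecast. The former is only the 94.7\% point of the exact forecast distribution. Calibration can therefore matter at realistic variances.

For this cell the error can be removed. For the total reserve it cannot. Take $\A_1$ to be the 19 future cells of the latest accident year and put equal weights on the other 171 future cells. Lower the latest accident year by 20 and raise the first development year by 1. The two sides of Assumption \ref{as:corner}$(ii)$ are then $397.7$ and $380$, so Theorem \ref{t:impossible} applies. Our constants are not explicit enough to say how large the unavoidable error is for this triangle.

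\section{Conclusion}
\label{s:conclusion}

Least squares theory gives exact inference in the log-normal chain-ladder, but this exactness does not extend to the total reserve, whichever non-trivial quantile forecast is used. An approximation of some kind is therefore necessary. For a fixed triangle and small variance, the best attainable logarithmic error is of order $-1/\omega^2$, and it is reached by perturbing the $\mathsf{t}$ forecast with a small probability.

The forecast $U^*$ serves to establish the rate. It treats one level at a time, it relies on exact log-normality, and we have not studied it numerically. It would be useful to know whether the rate can be attained by a smooth function of $\hat\xi$ and $s$, simultaneously for all levels.

Other questions are also open. The constants in Theorem \ref{t:rate} are not matched, and our results say nothing about a growing triangle. Theorem \ref{t:impossible} concerns one-sided coverage. It does not exclude an interval in which the errors in the two tails cancel exactly. Finally, Assumption \ref{as:corner} is sufficient for impossibility, and a complete description of the sums that admit exact forecasts remains to be found.

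\newpage
\appendix
\section{Appendix: Proofs of Theorems}

\noindent
\textbf{Proof of Theorem \ref{t:corner}.}
It suffices to give arrays $x_{ij}=r_i+c_j$. Effects that are not mentioned are zero, and $\A_0=\A\setminus\A_1$. Let $I$ denote the right hand side of Assumption \ref{as:corner}$(ii)$.

1. \emph{Total reserve, $k\ge5$.} Let $\A_1$ be the future cells in row $k$. Put equal weights on the $d_0=(k-1)(k-2)/2$ cells in $\A_0$. Take $r_k=-k$ and $c_1=1$. Then $x_{ij}$ is $0$ on $\A_0$ and $-k$ on $\A_1$. Thus $\gamma=k$ and $I=(k-1)+(k-1)^2=k(k-1)$. The condition $k^2/(1+1/d_0)>k(k-1)$ is equivalent to $d_0>k-1$, that is, to $k>4$.

2. \emph{Total reserve, $k=4$.} Use the same sets and weights, with $r=(0,1,1,-26)$ and $c_1=6$. Then $\gamma=27$ and $I=36+2\cdot52+400=540$, while $\gamma^2/(1+1/3)=546.75$.

3. \emph{Cash flow, $k\ge4$.} Let $\A_1=\{(k,2)\}$, with equal weights on the other $k-2$ cells. Take $r_k=-k$, $c_1=1$ and $c_2=-1$. Then $\gamma=k+1$ and $I=2(k-1)+(k-1)^2=k^2-1$. The condition reduces to $(k+1)(k-2)>(k-1)^2$, that is, to $k>3$.

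4. \emph{Both sums, $k=3$.} Let $\A_1=\{(3,2)\}$ and put all weight on $(2,3)$. Take $r=(0,2,-5)$ and $c=(1,-4,3)$. Then $\gamma=14$ and $\gamma^2/2=98$, while $I=84$ for the total reserve and $I=80$ for the cash flow.
\hfill$\square$
\bigskip

We use the extended maximum principle in the following form, see Ransford (1995, \S3.6). Let a function be subharmonic and bounded above on a plane domain whose boundary contains a line segment. If its upper limit is non-positive at all but finitely many boundary points, possibly including infinity, then the function is non-positive.

The first lemma is a finite range variant of the argument behind the theorem of Hardy (1933).

\begin{lemma}
\label{l:hardy}
For each $c>0$ there is an $\epsilon>0$ with the following property. Let $T>0$ and let $G$ be an entire function with
$$
|G(\delta)|\le e^{(\re\delta)^2/2}\ \text{ for }\re\delta\ge0,
\qquad
|G(x)|\le e^{-cx^2}\ \text{ for }0\le x\le T .
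$$
Then $|G(x)|\le\exp(-c\epsilon Tx/2)$ for $0\le x\le\epsilon T$.
\end{lemma}

\noindent
\textbf{Proof of Lemma \ref{l:hardy}.}
We may assume $G\not\equiv0$. Then $u(\zeta)=T^{-2}\log|G(T\zeta)|$ is subharmonic. Write $\zeta=re^{\mathrm{i}\varphi}$.

1. On the quarter disc $0<r<1$, $0<\varphi<\pi/2$, consider the bounded harmonic functions
\begin{align*}
h_0&=-c\re\zeta^2+\frac{2c}{\pi}\im(\zeta^2\log\zeta)
=-cr^2\Big(1-\frac{2\varphi}{\pi}\Big)\cos2\varphi+\frac{2c}{\pi}r^2\log r\,\sin2\varphi,\\
h_1&=\frac2\pi\arg\frac{1+\zeta^2}{1-\zeta^2}=\frac2\pi\arctan\frac{2r^2\sin2\varphi}{1-r^4}.
\end{align*}
On the real side $u\le-cr^2=h_0$, and on the imaginary side $u\le0=h_0$. On both sides $h_1=0$. On the open arc $u\le1/2$, $h_0\ge-c$ and $h_1=1$. The maximum principle gives $u\le h_0+(c+1/2)h_1$.

2. For $r\le1/2$ we have $h_1\le2r^2\sin2\varphi$. Choose $\epsilon\le1/2$ so that $(2c/\pi)\log\epsilon+2c+1\le-3c$. For $r=\epsilon$ we get
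$$
u\le-c\epsilon^2\{(1-2\varphi/\pi)\cos2\varphi+3\sin2\varphi\}.
$$
If $\varphi\le\pi/4$, the expression in braces is at least $(\cos2\varphi+\sin2\varphi)/2\ge1/2$. If $\varphi\ge\pi/4$, it is at least $(6\sin\varphi-1)\cos\varphi$, since $1-2\varphi/\pi\le\cos\varphi$. In both cases it is at least $(\cos\varphi)/2$.

3. The same argument applies to $u(\bar\zeta)$. Thus $u(\zeta)\le-(c\epsilon/2)\re\zeta$ on the half circle $r=\epsilon$, $\re\zeta\ge0$. This also holds on the imaginary axis, and hence on the half disc. Take $\zeta=x/T$.
\hfill$\square$
\bigskip

The next lemma finds a coverage error at a large standard deviation.

\begin{lemma}
\label{l:key}
Suppose Assumptions \ref{as:LN}, \ref{as:corner} are satisfied. For each $m\ge1$ there are $\Omega\ge2$ and $\epsilon_0>0$, depending only on $k,\A,m$, with the following property. For every $U\in\mathcal{U}_m$ and $\alpha\in(0,1)$ there is a $\xi$ such that $|C_U(\xi,\Omega)-\alpha|>\epsilon_0$.
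\end{lemma}

\noindent
\textbf{Proof of Lemma \ref{l:key}.}
Let $z_0$ and $W_0$ be the parts of $z$ and $W$ belonging to $\A_0$. Since $\gamma>0$ we have $v\ne0$, so $Xv\neq0$. Rescale $v$ and $\gamma$ so that $|Xv|^2+|W_0v|^2=1$. Put $\varsigma^2=1+|w|^2$ and $\lambda=\gamma/\varsigma$. Assumption \ref{as:corner}$(ii)$ says that $\lambda>1$.

Take $\omega\ge2$ and let $T=\omega\varsigma/\lambda$. Write $\Pp_\delta$ for the distribution with parameters $(\omega\delta v,\omega)$ and define
$$
A(\delta)=\Pp_\delta(Y_{\A_0}\le U)-\alpha,\qquad
B(\delta)=\Pp_\delta(Y_{\A_0}\le U<Y_\A).
$$
Then $A(\delta)-B(\delta)=C_U(\omega\delta v,\omega)-\alpha$. Suppose that
\begin{equation}
\label{contra}
|A(\delta)-B(\delta)|\le\exp(-\lambda^2T^2/2)\qquad\text{for all }0\le\delta\le T .
\end{equation}
We show that this is impossible for large $\omega$.

1. We show that $B(\delta)\le d^{3/2}\exp(-\lambda^2\delta^2/2)$ for $0\le\delta\le T$. The average $\bar z$ of the coordinates of $z$ is normal with variance $\omega^2/d$, so its density is bounded by $\sqrt d$. It is independent of $U$ and of the deviations $z_\ell-\bar z$. These deviations determine $\log Y_{\A_0}-\bar z$ and $\log Y_\A-\bar z$. Given $U$ and the deviations, the event in $B$ therefore confines $\bar z$ to an interval of length at most $\log(Y_\A/Y_{\A_0})\le Y_{\A_1}/Y_{\A_0}$. As $Y_{\A_0}\ge\exp(w'z_0)$ and $0\le\delta/T\le1$, we get
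$$
B(\delta)\le\sqrt d\;\E_\delta\min(1,Y_{\A_1}/Y_{\A_0})
\le\sqrt d\sum_{\ell\in\A_1}\E_\delta\exp\{(\delta/T)(z_\ell-w'z_0)\}.
$$
Each $z_\ell-w'z_0$ is normal with variance $\omega^2\varsigma^2=\lambda^2T^2$. By Assumption \ref{as:corner}$(i)$ its mean is at most $-\omega\delta\gamma=-\lambda^2T\delta$. Each expectation is thus at most $\exp(-\lambda^2\delta^2+\lambda^2\delta^2/2)$, as required.

2. We show that $B(1)$ is exponentially small in $\omega$. Under $\Pp_0$ the variable $Z=(v'X'y+v'W_0'z_0)/\omega$ is standard normal. The likelihood ratio of $\Pp_\delta$ to $\Pp_0$ for $(y,z_0,\eta)$ is $\exp(\delta Z-\delta^2/2)$. Hence
$$
G(\delta)=\frac{e^{\delta^2/2}A(\delta)}{2d^{3/2}}
=\frac{1}{2d^{3/2}}\E_0\big[\{1_{(Y_{\A_0}\le U)}-\alpha\}e^{\delta Z}\big]
$$
extends to an entire function with $|G(\delta)|\le\exp\{(\re\delta)^2/2\}$. Step 1 and (\ref{contra}) give $|G(\delta)|\le\exp(-c\delta^2)$ on $[0,T]$, where $c=(\lambda^2-1)/2>0$. Once $\epsilon T\ge1$, Lemma \ref{l:hardy} applies at $x=1$. Using (\ref{contra}) again,
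\begin{equation}
\label{Bupper}
B(1)\le2d^{3/2}\exp(-c\epsilon T/2)+\exp(-\lambda^2T^2/2).
\end{equation}

3. We show that $B(1)$ is at least of order $\omega^{-n}$. Since $U$ and $z$ are independent,
$$
B(1)\ge\Pp_1(e^{-m}\le U\le e^m)\;\Pp_1(Y_{\A_0}\le e^{-m},\ Y_{\A_1}>e^m).
$$
The density of $y$ under $(\omega v,\omega)$, relative to that under $(0,1)$, is
$$
\omega^{-n}\exp(|y|^2/2-|y/\omega-Xv|^2/2)
\ge\omega^{-n}\exp(|y|^2/2-|y|^2/\omega^2-|Xv|^2)\ge\omega^{-n}/e .
$$
So the first factor is at least $\omega^{-n}/(em)$. Under $\Pp_1$ the vector $z/\omega$ is $\mathsf{N}(Wv,I_d)$. As $\omega\to\infty$, the second factor therefore tends to the probability that this vector is negative on all of $\A_0$ and positive somewhere on $\A_1$. That probability is positive.

Since $T$ is proportional to $\omega$, Step 3 contradicts (\ref{Bupper}) for some $\omega=\Omega$ that does not depend on $U\in\mathcal{U}_m$ or $\alpha$. Thus (\ref{contra}) fails at $\Omega$, and we can take $\epsilon_0=\exp(-\varsigma^2\Omega^2/2)$.
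\hfill$\square$
\bigskip

\noindent
\textbf{Proof of Theorem \ref{t:impossible}.}
The coverage is the expectation of a bounded function in a normal exponential family. It is therefore real analytic on the connected set $\mathbb{R}^p\times(0,\infty)$. A non-trivial forecast belongs to some $\mathcal{U}_m$, so $C_U-\alpha$ is not identically zero by Lemma \ref{l:key}. The zero set of such an analytic function has measure zero. Finally, $0<C_U<1$ for a non-trivial forecast, so the values $0$ and $1$ are not taken either.
\hfill$\square$
\bigskip

\noindent
\textbf{Proof of Theorem \ref{t:lower}.}
Put $b=(n+d)/2$. We first show that if $|C_U(\xi,\Omega)-\alpha|\ge\epsilon_0>0$ for some $\Omega>1$, then, for $0<\bar\omega\le1$,
\begin{equation}
\label{propagate}
E:=\sup_{0<\omega\le\bar\omega}|C_U(\xi,\omega)-\alpha|\ge(2^{-b}\epsilon_0)^{\pi\Omega^2/\bar\omega^2}.
\end{equation}
Let $x_1=\Omega^{-2}$ and $x_0=\bar\omega^{-2}$, so that $x_0>x_1$. Define
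\begin{align*}
F(x)&=\Big(\frac{x_1}{2x}\Big)^{b}\{C_U(\xi,x^{-1/2})-\alpha\}\\
&=\Big(\frac{x_1}{4\pi}\Big)^{b}\int\phi(y,z)\exp\{-x(|y-X\xi|^2+|z-W\xi|^2)/2\}\,dy\,dz,
\end{align*}
where $\phi(y,z)=\Pp(Y_\A\le U\mid y,z)-\alpha$. The integral shows that $F$ is holomorphic for $\re x>0$ and that $|F|\le1$ for $\re x\ge x_1/2$. Moreover, $|F(x_1)|\ge2^{-b}\epsilon_0$, and $|F|\le E$ on $[x_0,\infty)$. In particular $0<E\le1$.

On the half plane $\re x>x_1/2$, slit along $[x_0,\infty)$, the function
$$
h(x)=\frac2\pi\re\arcsin\frac{x-x_1/2}{x_0-x_1/2}
$$
is bounded and harmonic. Its boundary values are $0$ on the vertical line and $1$ on the slit. The maximum principle gives $\log|F|\le h\log E$. Since $h(x_1)\ge x_1/(\pi x_0)$, we obtain (\ref{propagate}).

Part $(a)$ follows from (\ref{propagate}) and Lemma \ref{l:key}. For part $(b)$, Theorem \ref{t:impossible} and Fubini's theorem show that almost every $\xi$ has some $\Omega>1$ with $C_U(\xi,\Omega)\ne\alpha$.
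\hfill$\square$
\bigskip

To prove Theorem \ref{t:upper} we need the conditional distribution given $(\tilde\xi,\rho)$. Let
$$
u=V^{-1/2}(z-W\hat\xi),\qquad L=(X'X)^{-1}W'V^{-1/2},\qquad N=\nu+d .
$$
The updating formulas for least squares give $\tilde\xi=\hat\xi+Lu$ and $\rho^2=S^2+|u|^2$. The normal vectors $\tilde\xi$, $u$ and $y-X\hat\xi$ are uncorrelated, and the last two form a centred spherical normal vector of dimension $N$. Hence $\rho^2/\omega^2$ is $\chi^2_N$, and $(\zeta,\sigma)=(u,S)/\rho$ is independent of $(\tilde\xi,\rho)$. The pair $(\zeta,\sigma)$ is distributed as the first $d$ coordinates, and the length of the other $\nu$ coordinates, of a uniform point on the unit sphere in $\mathbb{R}^N$. In particular, $\zeta_1/\sigma$ is $\mathsf{t}_\nu/\sqrt\nu$. Given $\tilde\xi=\theta$ and $\rho$ we have
\begin{equation}
\label{cond}
\hat\xi=\theta-\rho L\zeta,\qquad S=\rho\sigma,\qquad z=W\hat\xi+\rho V^{1/2}\zeta .
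\end{equation}

Let $\mathbf{1}$ be the vector of ones and $e_0=V^{-1/2}\mathbf{1}/|V^{-1/2}\mathbf{1}|$. Use polar coordinates about $e_0$, so that
\begin{equation}
\label{polar}
\zeta=e_0\sin\psi+\zeta^\circ\cos\psi,\qquad\sigma=\sigma^\circ\cos\psi,
\end{equation}
where $e_0'\zeta^\circ=0$, $\sigma^\circ\ge0$ and $|\zeta^\circ|^2+(\sigma^\circ)^2=1$. The angle $\psi$ has density $C_N\cos^{N-2}\psi$ on $(-\pi/2,\pi/2)$ and is independent of $(\zeta^\circ,\sigma^\circ)$. We also use (\ref{polar}) to define $\zeta$ and $\sigma$ for complex $\psi$.

\begin{lemma}
\label{l:boundary}
There is a $\delta_0>0$ such that, for $q\in\{-Q,q_\alpha,Q\}$, there are continuous functions $\psi_q(\theta,\rho,\zeta^\circ,\sigma^\circ)$, holomorphic in $(\theta,\rho)\in\mathbb{C}^{p+1}$ for $|\im\theta|<\delta_0$, $|\rho|<\delta_0$, with the following properties.

\noindent
$(i)$ For real $\theta$ and $0\le\rho<\delta_0$ we have $\psi_q\in(-\pi/2,\pi/2)$. If $\rho>0$, then $Y_\A\le U_q$ if and only if $\psi\le\psi_q$.

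\noindent
$(ii)$ For real $\theta$ and $\rho=0$ there is a unit vector $e(\theta)$ such that $\psi\le\psi_q$ if and only if $e(\theta)'\zeta\le q\sigma$.

\noindent
$(iii)$ On the straight segments from $\psi_q$ to $\pm\pi/2$ we have $|\im\psi|\le1$, $|\zeta|\le2$ and $|\sigma|\le2$. On the segments from $-\pi/2$ to $\psi_{-Q}$ and from $\psi_Q$ to $\pi/2$ we have $|\sigma|\le3/4$.
\end{lemma}

\noindent
\textbf{Proof of Lemma \ref{l:boundary}.}
1. Put $x=\theta-\rho L\zeta$. The function $\tau$ is bounded on $\mathbb{R}^p$. By (\ref{Uq}) and (\ref{cond}), for small $\rho>0$ the event $Y_\A\le U_q$ is therefore $\Gamma_q\le0$, where
$$
\Gamma_q=\int_0^1\dot g(Wx+h\rho V^{1/2}\zeta)'V^{1/2}\zeta\,dh
-\frac1\rho\log\{e^{\rho^2\sigma^2/(2\nu)}+q\rho\sigma\tau(x)\}.
$$
When all $|\im z_\ell|<\pi/4$ we have $|\sum e^{z_\ell}|\ge\sum|e^{z_\ell}|/\sqrt2$. So $\dot g$ is holomorphic and bounded there. Since $\tau^2\ge1/d$ on $\mathbb{R}^p$, it follows that $\tau$ extends to a bounded holomorphic function for small $|\im x|$. The singularity of $\Gamma_q$ at $\rho=0$ is removable. Thus $\Gamma_q$ is holomorphic and bounded for $|\psi|<3$ and small $|\im\theta|$, $|\rho|$, uniformly in $\re\theta$ and $(\zeta^\circ,\sigma^\circ)$. By Cauchy's estimates, it differs from its value at $(\re\theta,0)$ by $\mathrm{O}(|\im\theta|+|\rho|)$, uniformly.

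2. For real $\theta$ and $\rho=0$, let $e(\theta)=V^{1/2}\dot g(W\theta)/\tau(\theta)$. This is a unit vector. Since $\dot g'\mathbf{1}=1$,
$$
\Gamma_q=\tau(\theta)\{e(\theta)'\zeta-q\sigma\}=b_0\sin\psi+b_1\cos\psi,
$$
where $b_0=1/|V^{-1/2}\mathbf{1}|>0$ and $b_1$ is bounded uniformly in $(\theta,\zeta^\circ,\sigma^\circ)$. This equals $(b_0^2+b_1^2)^{1/2}\sin(\psi-\psi^0)$, where $\psi^0=-\arctan(b_1/b_0)$ stays in a compact subset of $(-\pi/2,\pi/2)$.

3. Fix a small $\epsilon>0$. By Step 1 and Rouch\'e's theorem, if $\delta_0$ is small then $\Gamma_q$ has exactly one zero $\psi_q$ within distance $\epsilon$ of $\psi^0(\re\theta)$. The zero is simple, so it is holomorphic in $(\theta,\rho)$ and continuous in all arguments. For real $(\theta,\rho)$ it is real, by uniqueness. Elsewhere on $[-\pi/2,\pi/2]$, outside the $\epsilon$-neighbourhood, $\Gamma_q$ has the sign of $\psi-\psi^0$. This proves $(i)$ and $(ii)$.

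4. Each segment in $(iii)$ lies within $\epsilon$ of the corresponding real segment with end point $\psi^0$, on which $|\zeta|^2+\sigma^2=1$. On the two special real segments, $|e(\re\theta)'\zeta|\ge Q\sigma\ge\sigma$, so that $\sigma\le1/\sqrt2<3/4$. For small $\epsilon$ this proves $(iii)$.
\hfill$\square$
\bigskip

Let $\Hh$ be the class of functions $f(\theta,\rho)$ that are bounded and holomorphic on $\{|\im\theta|<\delta,\ |\rho|<\delta\}$ for some $\delta>0$. We identify functions that agree for a smaller $\delta$. We write $\mathrm{O}(\rho^j)$ for $\rho^j$ times a member of $\Hh$. Define
\begin{align*}
(\M f)(\theta,\rho)&=\E f(\theta-\rho L\zeta,\rho\sigma),\\
(\M_q^-f)(\theta,\rho)&=C_N\,\E\int_{-\pi/2}^{\psi_q}f(\theta-\rho L\zeta,\rho\sigma)\cos^{N-2}\psi\,d\psi .
\end{align*}
In the second line the expectation is over $(\zeta^\circ,\sigma^\circ)$ and the path is straight. Define $\M_q^+$ in the same way, integrating from $\psi_q$ to $\pi/2$, and put $\T=\M^-_{-Q}+\M^+_Q$. By Lemma \ref{l:boundary} these operators map $\Hh$ into $\Hh$. For real $\theta$ and small $\rho>0$,
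\begin{equation}
\label{meaning}
\M_q^-f=\E\{f(\hat\xi,S)1_{(Y_\A\le U_q)}\mid\tilde\xi=\theta,\rho\},
\qquad
\M_Q^--\M_{-Q}^-=\M-\T .
\end{equation}
Further, if $f=\rho^jh(\theta)+\mathrm{O}(\rho^{j+1})$, then
\begin{equation}
\label{leading}
(\M-\T)f=c_j\rho^jh(\theta)+\mathrm{O}(\rho^{j+1}),
\qquad
c_j=\E\{\sigma^j1_{(|\zeta_1|\le Q\sigma)}\}>0 .
\end{equation}
For real $\theta$ the leading coefficient follows from Lemma \ref{l:boundary}$(ii)$ and rotational symmetry. It extends to complex $\theta$ by the identity theorem.

The next lemma solves the Volterra equation. The inverse of $\M$ used in the proof is a conditional form of the series for unbiased estimators of Neyman and Scott (1960). The point is that $\T$ shrinks the argument $\rho$ by a fixed factor, which compensates for the loss of regularity in that inverse.

\begin{lemma}
\label{l:volterra}
For each $f\in\Hh$ there is an $a\in\Hh$ with $(\M-\T)a=f$.
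\end{lemma}

\noindent
\textbf{Proof of Lemma \ref{l:volterra}.}
Let $\|L\|$ be the operator norm and put $\Lambda=2+40d\|L\|$. For $0<\delta\le\delta_0$ define
$$
D=\{|\im\theta|+\Lambda|\rho|<\delta\},\qquad D'=\{|\im\theta|+\tfrac45\Lambda|\rho|<\delta\}.
$$
Let $H_J$ and $H_J'$ be the Banach spaces of bounded holomorphic functions on $D$ and $D'$ that vanish to order at least $J$ at $\rho=0$, with the supremum norm.

1. \emph{The operator $\T$ maps $H_J$ into $H_J'$ with norm at most a constant $C_1$ not depending on $J,\delta$.} Let $(\theta,\rho)\in D'$, so that $|\im\theta|,|\rho|<\delta_0$. On the paths defining $\T$, Lemma \ref{l:boundary}$(iii)$ gives
$$
|\im(\theta-\rho L\zeta)|+\Lambda|\rho\sigma|\le|\im\theta|+(2\|L\|+\tfrac34\Lambda)|\rho|\le|\im\theta|+\tfrac45\Lambda|\rho|<\delta .
$$
So the integrand is evaluated inside $D$. The paths and the weights are bounded, and the order of vanishing is preserved.

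2. \emph{A formal inverse of $\M$.} Let $\Delta=\sum_{\ell=1}^d(L_\ell'\nabla_\theta)^2$, where the $L_\ell$ are the columns of $L$. Let $\kappa_{\nu,j}=\E(\chi^2_\nu)^{j/2}$. Multiplying $(\zeta,\sigma)$ by an independent $\chi_N$ variable gives a standard normal vector and an independent $\chi_\nu$ variable. Taylor expansion therefore yields
$$
\M\{\rho^jh(\theta)\}=\sum_{i\ge0}\frac{\kappa_{\nu,j}}{\kappa_{N,j+2i}}\,\frac{\rho^{j+2i}\Delta^ih(\theta)}{2^ii!}.
$$
On power series in $\rho$, then, $\M$ multiplies the $j$th coefficient by $\kappa_{\nu,j}$, applies $\exp(\rho^2\Delta/2)$, and divides the $j$th coefficient by $\kappa_{N,j}$. Its inverse on $f=\sum_jf_j(\theta)\rho^j$ is
\begin{equation}
\label{inverse}
\M^{-1}f=\sum_j\sum_{i\ge0}\frac{\kappa_{N,j}}{\kappa_{\nu,j+2i}}\,\frac{(-1)^i\rho^{j+2i}\Delta^if_j(\theta)}{2^ii!}.
\end{equation}

3. \emph{The series (\ref{inverse}) maps $H_J'$ into $H_J$ with a norm that tends to zero as $J\to\infty$, uniformly in $\delta$.} Let $f\in H_J'$ have norm one. Take $(\theta,\rho)\in D$ and put $R=\delta-|\im\theta|$, so that $|\rho|<R/\Lambda$. If $|\theta'-\theta|\le R/9$, then $f(\theta',\cdot)$ is holomorphic on the disc of radius $10R/(9\Lambda)$. Hence $|f_j(\theta')|\le\{9\Lambda/(10R)\}^j$.

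Now $\Delta^if_j(\theta)$ is a sum of $d^i$ derivatives of order $2i$, at zero, of the function $t\mapsto f_j(\theta+Lt)$ on $\mathbb{C}^d$. Cauchy's estimate on the polydisc of radius $R/(9\sqrt d\|L\|)$ gives
$$
|\rho|^{j+2i}|\Delta^if_j(\theta)|\le(2i)!\,(9/10)^j(9d\|L\|/\Lambda)^{2i}\le(2i)!\,(9/10)^j\,2^{-i}.
$$
For the coefficients we use
$$
2^ii!\,\kappa_{\nu,j+2i}=2^ii!\,\kappa_{\nu,j}\prod_{\ell=0}^{i-1}(\nu+j+2\ell)\ge(2i)!\,\kappa_{\nu,j}.
$$
Also $\kappa_{\nu,j}=2^{j/2}\Gamma\{(\nu+j)/2\}/\Gamma(\nu/2)$, so that $\kappa_{N,j}/\kappa_{\nu,j}\le C_2(1+j)^{d/2}$ for a constant $C_2$. The series (\ref{inverse}) thus converges absolutely and uniformly on $D$, with sum bounded by
$$
2C_2\sum_{j\ge J}(1+j)^{d/2}(9/10)^j .
$$
This tends to zero as $J\to\infty$.

4. \emph{Solution.} By Steps 1 and 3 we can fix $J$ so that $\M^{-1}\T$ has norm at most $1/2$ on $H_J$, for every $\delta\le\delta_0$. Applying (\ref{leading}) successively for $j=0,\dots,J-1$ gives an $a_*\in\Hh$ such that $f_*=f-(\M-\T)a_*$ is $\mathrm{O}(\rho^J)$. Choose $\delta$ so small that $f_*\in H_J'$. The contraction principle gives an $a_{**}\in H_J$ with $a_{**}=\M^{-1}(f_*+\T a_{**})$. Then $a_{**}\in\Hh$. The functions $\M a_{**}$ and $f_*+\T a_{**}$ belong to $\Hh$ and have the same power series in $\rho$, so they are equal. Take $a=a_*+a_{**}$.
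\hfill$\square$
\bigskip

\noindent
\textbf{Proof of Theorem \ref{t:upper}.}
Write $1$ and $\rho$ also for the functions $(\theta,\rho)\mapsto1$ and $(\theta,\rho)\mapsto\rho$.

1. Suppose $\rho\le\rho_0$, with $\rho_0$ small. Then $S\le\rho_0$. By (\ref{Ustar}) and (\ref{meaning}), the conditional coverage of $U^*$ is
$$
\M^-_{q_\alpha}(1-\beta\rho)+\M^-_{-Q}(\beta\rho)+(\M-\T)a .
$$
This equals $\alpha$ if $(\M-\T)a=f^{(0)}+\beta f^{(1)}$, where
$$
f^{(0)}=\alpha-\M^-_{q_\alpha}1,\qquad f^{(1)}=(\M^-_{q_\alpha}-\M^-_{-Q})\rho .
$$

2. Both functions belong to $\Hh$. By Lemma \ref{l:boundary}$(ii)$ and the identity theorem, $f^{(0)}=\mathrm{O}(\rho)$, because $\Pp(\zeta_1\le q_\alpha\sigma)=\alpha$. In the same way,
$$
f^{(1)}=\phi\,c_1\rho+\mathrm{O}(\rho^2),\qquad
\phi=\E\{\sigma1_{(-Q\sigma<\zeta_1\le q_\alpha\sigma)}\}/c_1 .
$$
Here $0<\phi<1$, since $-Q<q_\alpha<Q$. Lemma \ref{l:volterra} gives solutions $a^{(0)},a^{(1)}$ of $(\M-\T)a^{(\ell)}=f^{(\ell)}$. For real arguments the operators and the $f^{(\ell)}$ are real, so we may replace the solutions there by their real parts. By (\ref{leading}) there is a constant $C$ such that
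$$
|a^{(0)}(\theta,S)|\le CS,\qquad|a^{(1)}(\theta,S)-\phi S|\le CS^2
$$
for all real $\theta$ and all small $S\ge0$.

3. Let $\phi_0=\min(\phi,1-\phi)$, $\beta=2C/\phi_0$ and $a=a^{(0)}+\beta a^{(1)}$. Choose $\rho_0$ so small that the preceding identities and bounds apply, that $C\rho_0\le\phi_0/2$ and that $\beta\rho_0\le1$. For $0\le S\le\rho_0$ we then have $|a-\beta\phi S|\le\beta\phi_0S$, and hence $0\le a\le\beta S\le1$. Thus (\ref{Ustar}) defines a forecast, and its conditional coverage is $\alpha$ whenever $\rho\le\rho_0$.

4. It follows that $|C_{U^*}-\alpha|\le\Pp(\rho>\rho_0)=\Pp(\chi^2_{\nu+d}>\rho_0^2/\omega^2)$. Finally, $\Pp(U^*\ne U_{q_\alpha})\le\beta\,\E S\le\beta\sqrt\nu\,\omega$.
\hfill$\square$
\bigskip

\noindent
\textbf{Proof of Theorem \ref{t:rate}.}
The lower bound follows from Theorems \ref{t:corner} and \ref{t:lower}$(a)$. The forecast $U^*$ is positive and finite when $S$ is small, so it belongs to $\mathcal{U}_m$ for all large $m$. By Theorem \ref{t:upper}, $\mathcal{E}_{U^*}(\bar\omega)\le\Pp(\chi^2_{\nu+d}>\rho_0^2/\bar\omega^2)$. For any $c<\rho_0^2/2$ this is at most $\exp(-c/\bar\omega^2)$ when $\bar\omega$ is small.
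\hfill$\square$

\newpage
\section{References}
\begin{description}
\setlength\itemsep{-3pt}
\setlength\labelsep{0pt}
\item
Barndorff-Nielsen, O.E.\ and Cox, D.R.\ (1996)
Prediction and asymptotics.
\textit{Bernoulli} 2, 319--340.
\item
Beran, R.\ (1990)
Calibrating prediction regions.
\textit{Journal of the American Statistical Association} 85, 715--723.
\item
Faulkenberry, G.D.\ (1973)
A method of obtaining prediction intervals.
\textit{Journal of the American Statistical Association} 68, 433--435.
\item
Fr\"ohlich, A.\ and Weng, A.\ (2015)
Modelling parameter uncertainty for risk capital calculation.
\textit{European Actuarial Journal} 5, 79--112.
\item
Fr\"ohlich, A.\ and Weng, A.\ (2018)
Parameter uncertainty and reserve risk under Solvency II.
\textit{Insurance: Mathematics and Economics} 81, 130--141. arXiv:1612.03066.
\item
Gerrard, R.\ and Tsanakas, A.\ (2011)
Failure probability under parameter uncertainty.
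\textit{Risk Analysis} 31, 727--744.
\item
Hardy, G.H.\ (1933)
A theorem concerning Fourier transforms.
\textit{Journal of the London Mathematical Society} 8, 227--231.
\item
Harnau, J.\ and Nielsen, B.\ (2018)
Over-dispersed age-period-cohort models.
\textit{Journal of the American Statistical Association} 113, 1722--1732.
\item
Hirano, K.\ and Porter, J.R.\ (2012)
Impossibility results for nondifferentiable functionals.
\textit{Econometrica} 80, 1769--1790.
\item
Kremer, E.\ (1982)
IBNR-claims and the two-way model of ANOVA.
\textit{Scandinavian Actuarial Journal}, 47--55.
\item
Kuang, D.\ and Nielsen, B.\ (2018)
Generalized log-normal chain-ladder.
arXiv:1806.05939.
\item
Kuang, D., Nielsen, B.\ and Nielsen, J.P.\ (2015)
The geometric chain-ladder.
\textit{Scandinavian Actuarial Journal}, 278--300.
\item
Linnik, Yu.V.\ (1968)
\textit{Statistical Problems with Nuisance Parameters}.
Providence, RI: American Mathematical Society.
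\item
Martin, R.\ and Lingham, R.T.\ (2016)
Prior-free probabilistic prediction of future observations.
\textit{Technometrics} 58, 225--235. arXiv:1403.7589.
\item
Neyman, J.\ and Scott, E.L.\ (1960)
Correction for bias introduced by a transformation of variables.
\textit{Annals of Mathematical Statistics} 31, 643--655.
\item
Ransford, T.\ (1995)
\textit{Potential Theory in the Complex Plane}.
Cambridge: Cambridge University Press.
\item
Renshaw, A.E.\ (1989)
Chain ladder and interactive modelling (Claims reserving and GLIM).
\textit{Journal of the Institute of Actuaries} 116, 559--587.
\item
Scheff\'e, H.\ (1943)
On solutions of the Behrens--Fisher problem, based on the $t$-distribution.
\textit{Annals of Mathematical Statistics} 14, 35--44.
\item
Severini, T.A., Mukerjee, R.\ and Ghosh, M.\ (2002)
On an exact probability matching property of right-invariant priors.
\textit{Biometrika} 89, 952--957.
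\item
Verrall, R.J.\ (1991)
On the estimation of reserves from log-linear models.
\textit{Insurance: Mathematics and Economics} 10, 75--80.
\end{description}

\end{document}
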